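# On affine constraints and Lagrange duality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of Ujvári's strong duality theorem for convex programs with cone-convex and cone-polyhedral constraints under the weak Slater condition. The multipliers are constructed one at a time, by induction on the number of affine inequalities. The proof uses no separation theorem, closedness theorem, conjugate function or structure theorem for polyhedra. The same method also gives Ujvári's criterion for the strong separability of a polyhedron and a linear image of a convex set.

**Mathematics Subject Classifications (2020).** 90C46, 90C25, 52A41.

## 1 Introduction

A generalized Lagrange program and its dual have the form

$$
\begin{array}{ll}
(LP): & \inf\{f(x)+p(x) : x\in C\cap P,\ g(x)\le_K 0,\ h(x)\le_R 0\},\\[2pt]
(LD): & \sup\limits_{y\in K^*,\,z\in R^*}\ \inf\{L(x,y,z) : x\in C\cap P\},
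\end{array}
$$

where

$$L(x,y,z):=f(x)+p(x)+y^Tg(x)+z^Th(x).$$

The data $C,K,f,g$ are convex, and the data $P,R,p,h$ are polyhedral. Our purpose is to prove strong duality for this pair directly from the definitions, which are as follows.

A *polyhedron* is the solution set of finitely many affine inequalities. The *relative interior* $\operatorname{ri}S$ of a convex set $S$ is its interior within its affine hull, and $\operatorname{cl}S$ is its closure. For a convex cone $K$, we write $b\le_K b'$ if $b'-b\in K$, and we put $K^*:=\{y: y^Tk\ge0 \text{ for all } k\in K\}$.

In the programs above, $C\subseteq\mathbb R^n$ is a convex set, $P\subseteq\mathbb R^n$ is a polyhedron, $K\subseteq\mathbb R^m$ is a convex cone, and $R\subseteq\mathbb R^l$ is a polyhedral cone. The function $f:C\to\mathbb R$ is convex. The mapping $g:C\to\mathbb R^m$ is *$K$-convex*, which means that

$$[g]_K:=\{(x,b):x\in C,\ g(x)\le_K b\}$$

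is a convex set. The function $p:P\to\mathbb R$ is *polyhedral convex* and the mapping $h:P\to\mathbb R^l$ is *$R$-polyhedral*, which means that

$$[p]:=\{(x,t):x\in P,\ p(x)\le t\},\qquad [h]_R:=\{(x,c):x\in P,\ h(x)\le_R c\}$$

are polyhedra. No closedness is required of $C$, $K$, $f$ or $g$. The optimal values of the two programs are denoted by $v_{LP}$ and $v_{LD}$.

The following result is Theorem 4.1 of Ujvári [6]. Its hypothesis is called the *weak Slater condition*.

**THEOREM 1.1.** *With the data above, assume that some point $x_0$ satisfies*

$$x_0\in P\cap\operatorname{ri}C,\qquad -g(x_0)\in\operatorname{ri}K,\qquad h(x_0)\le_R0.$$

*Then $v_{LP}=v_{LD}$. If this common value is finite, then $(LD)$ has an optimal solution.*

The proof in [6] rewrites $(LP)$ as a Fenchel program in five blocks of variables and computes two conjugate functions. It then applies a duality theorem that rests on the closedness theorem of [5]. It also needs a limiting argument to remove a closedness assumption, and a relative interior formula from [2].

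The standard route to results of this kind is Rockafellar's theorem on separating a convex set from a polyhedron; see [4], Theorems 20.2, 21.2 and 28.2. The deduction is short, but the difficulty then lies in that theorem. Its proof combines proper separation, the strong separation of disjoint polyhedra, and the polyhedrality of a sum of polyhedral cones. See [3], Theorem 3.1, for a detailed account.

We replace all of this by one induction. Its pattern, which is to discard the last inequality or else turn it into an equation, is familiar from algebraic proofs of the linear Farkas lemma, such as Bartl's [1]. The new multiplier is chosen as in the one-dimensional extension step of the Hahn–Banach theorem. What we add is the observation that this induction works for a convex function on a convex set, because the relative interior point can be moved onto the new hyperplane without losing feasibility. We do not know of an earlier proof of Theorem 1.1 along these lines.

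Section 2 carries out the induction, and Section 3 deduces Theorem 1.1. These two sections rely on no outside result. Section 4, which is not needed for Theorem 1.1, applies the method to strong separation.

## 2 Affine constraints

In this section we construct multipliers for finitely many affine inequalities on a convex set $S\subseteq\mathbb R^d$.

Call $u_0\in S$ an *inner point* of $S$ if every $u\in S$ occurs with positive weight in some representation of $u_0$ as a convex combination of points of $S$. By merging the other points of the combination, we can write this as

$$u_0=\alpha u+(1-\alpha)u' \quad\text{for some } u'\in S,\ 0<\alpha<1. \tag{1}$$

Every point of $\operatorname{ri}S$ is inner: take $u':=u_0+\varepsilon(u_0-u)$ with a small $\varepsilon>0$. (The converse is also true, see [4], Theorem 6.4, but we do not need it.)

**LEMMA 2.1.** *Let $u_0$ be an inner point of $S$, and let $u_1\in S$.*

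*a) For $0\le\theta<1$, the point $(1-\theta)u_0+\theta u_1$ is an inner point of $S$.*

*b) If an affine set $H$ contains $u_0$, then $u_0$ is an inner point of $S\cap H$.*

*c) If an affine function $a$ satisfies $a(u_0)\le0<a(u_1)$, then $a$ is negative somewhere on $S$.*

*Proof.* a) Substituting (1) for $u_0$ gives $u$ the weight $(1-\theta)\alpha>0$.

b) If $u\in H$ in (1), then $u'\in H$.

c) Taking $u=u_1$ in (1) gives $a(u')<0$. $\square$

The next lemma is the Hahn–Banach step.

**LEMMA 2.2.** *Let $G:S\to\mathbb R$ be convex, and let $a$ be an affine function that takes both positive and negative values on $S$. If $G\ge0$ on $\{u\in S:a(u)=0\}$, then $G+\lambda a\ge0$ on $S$ for some $\lambda\in\mathbb R$.*

*Proof.* Take any $u,w\in S$ with $a(u)>0>a(w)$. The function $a$ vanishes at the convex combination of $u$ and $w$ whose weights are proportional to $-a(w)$ and $a(u)$. The convexity of $G$ therefore gives $-a(w)G(u)+a(u)G(w)\ge0$, that is,

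$$-\frac{G(u)}{a(u)}\le-\frac{G(w)}{a(w)}.$$

Choose a real number $\lambda$ between the supremum of the left side and the infimum of the right side. Then $G+\lambda a\ge0$ wherever $a\neq0$ on $S$. Where $a=0$, this holds by assumption. $\square$

We now come to the convex Farkas lemma. The statement is classical (compare [4], Theorem 21.2); it is the proof that matters here.

**THEOREM 2.1.** *Let $F:S\to\mathbb R$ be convex, and let $a_1,\dots,a_N$ be affine functions. Assume that the system*

$$u\in S,\qquad a_1(u)\le0,\ \dots,\ a_N(u)\le0$$

*has a solution $u_0$ that is an inner point of $S$, and that $F\ge0$ at all its solutions. Then there are $\lambda_1,\dots,\lambda_N\ge0$ such that*

$$F+\lambda_1a_1+\dots+\lambda_Na_N\ge0\quad\text{on } S.$$

*Proof.* We use induction on $N$, for all convex sets $S$ at once. The case $N=0$ is trivial. For $N\ge1$, put

$$T:=\{u\in S:a_i(u)\le0\ \text{ for all } i<N\},\qquad H:=\{u:a_N(u)=0\}.$$

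If $F\ge0$ on $T$, take $\lambda_N:=0$ and apply the induction hypothesis.

Otherwise, choose $u_1\in T$ with $F(u_1)<0$. This point cannot solve the whole system, so $a_N(u_1)>0\ge a_N(u_0)$. Hence the half-open segment $[u_0,u_1)$ meets $H$. The meeting point lies in $T$, and by Lemma 2.1 a) and b) it is an inner point of $S\cap H$. Also $F\ge0$ on $T\cap H$. The induction hypothesis, applied to the set $S\cap H$, gives $\lambda_1,\dots,\lambda_{N-1}\ge0$ with

$$G:=F+\sum_{i<N}\lambda_ia_i\ge0\quad\text{on } S\cap H.$$

By Lemma 2.1 c), $a_N$ takes both signs on $S$. So Lemma 2.2 gives $\lambda_N\in\mathbb R$ with $G+\lambda_Na_N\ge0$ on $S$. At $u_1$ this yields

$$\lambda_Na_N(u_1)\ge-G(u_1)\ge-F(u_1)>0,$$

and therefore $\lambda_N>0$. $\square$

The system may also contain affine equations. Each counts as two opposite inequalities, and so receives a multiplier of arbitrary sign.

We remark that the inner point cannot be dispensed with. For $S=[0,\infty)$, $F(u)=-\sqrt u$ and the single constraint $u\le0$, no multiplier exists.

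## 3 Lagrange duality

In this section we deduce Theorem 1.1 by one application of Theorem 2.1. As is usual in duality theory, the right-hand sides of the constraints are treated as extra variables.

The following lemma supplies the inner point. It corresponds to one inclusion of the relative interior formula of [2]; see also [4], Theorem 6.8.

**LEMMA 3.1.** *If $x_0\in\operatorname{ri}C$ and $-g(x_0)\in\operatorname{ri}K$, then $(x_0,0)$ is an inner point of $[g]_K$.*

*Proof.* Let $(x,b)\in[g]_K$. Write $x_0=\alpha x+(1-\alpha)x'$ with $x'\in C$ and $0<\alpha<1$, and choose $b'$ with $(x',b')\in[g]_K$. By convexity,

$$(x_0,b_1):=\alpha(x,b)+(1-\alpha)(x',b')\in[g]_K,$$

so $b_1\in g(x_0)+K$. Since $0\in\operatorname{ri}(g(x_0)+K)$, we have $0=\beta b_1+(1-\beta)b_2$ for some $b_2\in g(x_0)+K$ and $0<\beta<1$. Thus $(x_0,0)$ is a convex combination of the points $(x,b)$, $(x',b')$, $(x_0,b_2)$ of $[g]_K$, in which $(x,b)$ has weight $\alpha\beta>0$. $\square$

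*Proof of Theorem 1.1.* If $x$ is feasible for $(LP)$, $y\in K^*$ and $z\in R^*$, then $L(x,y,z)\le f(x)+p(x)$. Since $x_0$ is feasible, we get $v_{LD}\le v_{LP}<\infty$. This settles the case $v_{LP}=-\infty$, so let $v_{LP}$ be finite.

Define a convex set and a convex function on it by

$$S:=[g]_K\times\mathbb R^l\times\mathbb R,\qquad F(x,b,c,t):=f(x)+t-v_{LP},$$

and consider on $S$ the system

$$b=0,\qquad c=0,\qquad (x,c)\in[h]_R,\qquad (x,t)\in[p]. \tag{2}$$

The last two conditions are given by finitely many affine inequalities $a_i(x,c,t)\le0$.

If $(x,b,c,t)\in S$ solves (2), then $x$ is feasible for $(LP)$ and $t\ge p(x)$, so $F\ge0$ there. The point $(x_0,0,0,p(x_0))$ solves (2). It is an inner point of $S$, by Lemma 3.1 and because $c$ and $t$ are unrestricted in $S$. Theorem 2.1 now gives $y\in\mathbb R^m$, $z\in\mathbb R^l$ and $\lambda_i\ge0$ such that

$$f(x)+t+y^Tb+z^Tc+\sum_i\lambda_ia_i(x,c,t)\ge v_{LP}\quad\text{on } S.$$

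For $x\in C\cap P$, $k\in K$ and $r\in R$, substitute

$$b:=g(x)+k,\qquad c:=h(x)+r,\qquad t:=p(x).$$

This point lies in $S$, and every $a_i$ is nonpositive at it. Hence

$$L(x,y,z)+y^Tk+z^Tr\ge v_{LP}\qquad(x\in C\cap P,\ k\in K,\ r\in R). \tag{3}$$

Taking $x=x_0$ and multiplying $k$, or $r$, by arbitrarily large scalars shows that $y\in K^*$ and $z\in R^*$. Letting $k$ and $r$ tend to zero in (3) gives $L(x,y,z)\ge v_{LP}$ for all $x\in C\cap P$. As $v_{LD}\le v_{LP}$, the pair $(y,z)$ is optimal for $(LD)$, and $v_{LD}=v_{LP}$. $\square$

## 4 Strong separation

In this section we show that Theorem 2.1 also yields the separation result of [6] (Theorem 2.2 there). Two nonempty convex sets are strongly separable exactly when the origin is not in the closure of their difference ([4], Theorem 11.4), and the result is stated in this form. We write $A^{-1}(C_2):=\{w:Aw\in C_2\}$.

**THEOREM 4.1.** *Let $A$ be a real $m\times n$ matrix, and let $C_1\subseteq\mathbb R^n$ and $C_2\subseteq\mathbb R^m$ be convex. Put $U:=AC_1+C_2$ and $V:=C_1+A^{-1}(C_2)$.*

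*a) If $0\notin\operatorname{cl}U$, then $0\notin\operatorname{cl}V$.*

*b) The converse holds if $C_2\subseteq A(\mathbb R^n)$.*

*c) The converse holds if $C_2$ is a polyhedron.*

*Proof.* a) We have $AV\subseteq U$, and $A$ is continuous.

b) Choose a matrix $B$ such that $AB$ is the identity on $A(\mathbb R^n)$. For $x\in C_1$ and $y\in C_2$, the vector $w:=B(Ax+y)-x$ satisfies $Aw=y$. Hence $BU\subseteq V$, and $B$ is continuous.

c) Let $0\notin\operatorname{cl}V$ and $C_2=\{y:My\le q\}$. We may assume that $C_1\ne\emptyset$, so that $\operatorname{ri}C_1\neq\emptyset$ ([4], Theorem 6.2).

*Case 1: $A^{-1}(C_2)\neq\emptyset$.* Let $\delta>0$ be the distance from the origin to $V$. Apply Theorem 2.1 to $F(x,w,y):=\|x+w\|-\delta$ on $C_1\times\mathbb R^n\times\mathbb R^m$, with the constraints $y-Aw=0$ and $My\le q$. We obtain a vector $z$ with

$$\|x+w\|+z^T(y-Aw)\ge\delta\qquad(x\in C_1,\ w\in\mathbb R^n,\ y\in C_2).$$

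The choice $w:=-x$ gives $z^Tu\ge\delta$ for all $u\in U$.

*Case 2: $A^{-1}(C_2)=\emptyset$.* Then $MAw-\tau q\le0$ implies $\tau\le0$. Theorem 2.1, applied to $F(w,\tau):=-\tau$ on $\mathbb R^{n+1}$, gives $\lambda\ge0$ such that $-\tau+\lambda^T(MAw-\tau q)\ge0$ for all $(w,\tau)$. Thus $\lambda^TMA=0$ and $\lambda^Tq=-1$, so $\lambda^TMu\le-1$ for all $u\in U$.

In both cases $0\notin\operatorname{cl}U$. $\square$

**Conclusion.** Strong duality under the weak Slater condition follows from an induction on affine inequalities, in which each step uses only line segments and the choice of one real number. Polyhedrality enters solely through the finiteness of the list of inequalities.
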